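# SLAB TREES: NEARLY OPTIMAL PARTITIONING WITH HYPERPLANE SPLITS

Claude

*Autonomous unpublished manuscript*

We study the recovery, from noisy data, of an object that is piecewise polynomial on a recursive partition of $[0,1]^d$ by arbitrary hyperplanes. Wedgelet methods keep the computation tractable by allowing an oblique split only at the last step. We lift this restriction and determine what it costs to do so.

For a tree with $m$ leaves and depth $D$, exhaustive search has risk $\sigma^2m$, up to logarithmic factors. We construct a family of *slab trees* that can be searched exactly in polynomial time and contains a small refinement of every hyperplane tree. The best penalized slab tree has risk $\sigma^2mD^{\lceil d/2\rceil-1}$, again up to logarithms. Under planted clique hypotheses, no polynomial-time estimator can lower this exponent for all designs. So polynomial time costs only logarithms for balanced trees in every dimension, and for all trees in the plane. For deep trees in dimension three and higher it costs a power of the depth.

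In the plane we also give an estimator that competes with all polygonal partitions. Its running time is nearly linear in the size of the data and of the wedgelet dictionary at the same resolution.

*Key words and phrases.* CART, oblique decision trees, wedgelets, oracle inequalities, Macbeath regions, planted clique, fast algorithms.

## 1. Introduction

Suppose that we observe

$$y(x)=f(x)+\sigma z(x),\qquad x\in X, \tag{1.1}$$

where $X$ is a set of $N$ points in $[0,1]^d$, the $z(x)$ are independent standard normal variables, and $\sigma$ is known. The dimension $d\ge2$ is fixed. Until Section 5, $X$ is an arbitrary subset of the grid $G_n=\{0,1/n,\dots,1\}^d$, $n\ge2$. The full grid models an image, and a sparse subset models a regression design recorded to finite precision. We write $\|g\|_Y^2=\sum_{x\in Y}g(x)^2$ and $\|g\|=\|g\|_X$. The risk of an estimator is $\mathbb E\|\hat f-f\|^2$.

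**1.1. Hyperplane splits.** A *hyperplane tree* is a binary tree whose internal nodes carry affine functions $h$. A point $x$ goes to the left child if $h(x)<0$ and to the right child otherwise. These are the CART trees with linear combination splits [7], also called oblique trees or binary space partitions.

Let $V$ be the space of polynomials of at most some fixed degree, and let $q=\dim V$. For $m,D\ge1$, let $\mathrm{TREE}(m,D)$ be the class of functions that agree with a member of $V$ on each leaf of a hyperplane tree having at most $m$ leaves and depth at most $D$.

Statistically this class is simple. Penalized least squares over all hyperplane trees has risk

$$O(\sigma^2m\log n) \tag{1.2}$$

on $\mathrm{TREE}(m,D)$, whatever the depth (Section 4.1). The difficulty is to carry out the search.

**1.2. Restricting the search.** Donoho's wedgelet estimator [14] splits squares only at their midpoints and permits one oblique cut in each terminal square. In Section 9.2.1 of that paper he judged unrestricted hyperplane splitting too general to be optimized effectively.

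The literature gives reasons for this view. Finding an exactly optimal tree is NP-hard already for $d=3$ [15], and exact algorithms [4, 17] are not polynomial when the tree is allowed to grow. Optimal trees with oracle inequalities can be computed for axis-parallel splits [11, 13]. Greedy oblique trees have guarantees for sums of ridge functions [10], but these do not compare them with the best tree. In the plane, dynamic programs of high polynomial degree approximate general polygonal partitions [1]. In higher dimensions, the natural dynamic program over all cells of depth $D$ costs $N^{O(D)}$, which is not polynomial even for balanced trees.

The restriction also has a statistical cost. A single thin line makes the ideal wedgelet partition fall back to the rate of wavelet methods (Section 5.5).

**1.3. Slab trees.** Put $r=\lceil d/2\rceil$. We answer four questions.

1. *Representation.* One family of trees, depending only on the design, contains a refinement of every hyperplane tree. A tree with $m$ leaves and depth $D$ has a refinement with $O(mD^{r-1}\log^{3d}n)$ leaves (Theorem 2.3).
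2. *Algorithms.* Every additive criterion can be minimized exactly over this family in time polynomial in $n$ (Lemma 2.2).
3. *Estimation.* The resulting tree has risk
$$O\big(\sigma^2\,m\,D^{\lceil d/2\rceil-1}\log^{3d+1}n\big) \tag{1.3}$$
on $\mathrm{TREE}(m,D)$, without knowledge of $m$ or $D$ (Theorem 4.1). No polynomial-time estimator, tree or otherwise, can lower the power of $D$ (Theorem 4.2). This lower bound assumes the planted clique conjecture for $d=3,4$ and its hypergraph version for $d\ge5$.
4. *Speed.* In the plane, one can compete with every polygonal partition at resolution $\delta$ in time $N+\delta^{-2}$, up to logarithms (Theorem 5.1).

The idea behind the first answer is that the algorithm never has to locate the hyperplanes of the ideal tree. It needs only the direction of one of them, to modest accuracy relative to the shape of the current cell. It then slices the whole cell into thin slabs in that direction. There are polylogarithmically many choices at each step and $O(\log n/\log\log n)$ steps, so every possibility can be tried.

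Throughout, $c$ and $C$ denote positive constants depending only on $d$ and $q$, unless stated otherwise. We write $|A|$ for volume, $\mathbb B$ for the Euclidean unit ball, and $Q=[-1,2]^d$.

## 2. Slab trees

Set

$$L=4d^2+\lceil\log n\rceil,\qquad J=4d+\lceil C_0\log n/\log L\rceil,$$

where $C_0=C_0(d)$ will be fixed in Section 3.4. Then $J\le CL$ and $L^J\le n^C$.

A *state* is a pair $(Y,K)$. Here $Y$ is a nonempty subset of $X$, and $K\subset Q$ is a full-dimensional convex polytope containing $Y$, called the *envelope*.

Given a state, choose vertices $v_0,\dots,v_d$ of $K$ that span a simplex of largest volume. By maximality, the barycentric coordinates of every vertex of $K$ lie in $[-1,1]$, and hence so do those of every point of $K$. Therefore

$$\max_K|u|\le(d+1)\max_i|u(v_i)|\qquad\text{for every affine function }u. \tag{2.1}$$

The *menu* of the state consists of the affine functions $u$ such that

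$$u(v_i)\in\frac{\mathbb Z}{(d+1)L}\cap[-L-2,L+2]\quad(0\le i\le d),\qquad \max_Ku-\min_Ku\ge L-1 .$$

*Slicing* the state by $u$ produces the children $(Y_j,K_j)$, $j\in\mathbb Z$, where

$$Y_j=Y\cap\{j\le u<j+1\},\qquad K_j=K\cap\{j-1/L\le u\le j+1+1/L\}.$$

We keep only those with $Y_j\ne\emptyset$. The envelopes overlap slightly, but the sets $Y_j$ partition $Y$ exactly.

**DEFINITION 2.1.** A *slab tree* starts from the state $(X,Q)$ at level $0$. Each state is either terminal or is sliced by a member of its menu. States at level $J$ are terminal.

Let $\mathrm{cost}(Y)$ be any function on subsets of $X$. The cost of a tree is the sum of $\mathrm{cost}(Y)$ over its terminal states.

**LEMMA 2.2.** *At most $n^C$ states occur in all slab trees together. A slab tree of minimum cost can be found with $n^C$ operations and evaluations of the cost. Every slab tree can be written as a hyperplane tree with the same number of leaves and depth at most $C\log n$.*

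PROOF. A menu has at most $CL^{2d+2}$ members, and by (2.1) each produces at most $CL$ children. So there are at most $(CL^{2d+3})^{J+1}\le n^C$ states. The minimum cost is given by the recursion

$$\mathrm{Opt}(Y,K)=\min\Big\{\mathrm{cost}(Y),\ \min_{u}\sum_j\mathrm{Opt}(Y_j,K_j)\Big\},$$

with only the first option allowed at level $J$.

An envelope is defined by at most $2d+2J$ inequalities, so its vertices can be listed by brute force. They are rational, and their bit length grows by at most a constant factor per level. It therefore stays polynomial in $n$.

Finally, one slicing is carried out by a binary search on the value of $u$. This has depth $O(\log L)$ and no empty leaves, and $J\log L\le C\log n$. □

Although the family is small, it is universal in the following sense.

**THEOREM 2.3.** *Let $X\subset G_n$, and let $T$ be a hyperplane tree with at most $m$ leaves and depth at most $D$. There is a slab tree with at most*

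$$C\,m\,D^{r-1}\log^{3d}n$$

*leaves whose partition of $X$ refines that of $T$.*

The refinement is exact, so the theorem applies to any loss. For example, suppose that $X$ carries class labels which some tree with $m$ leaves and depth $D$ reproduces. Let $\mathrm{cost}(Y)$ be $1$ if the labels are constant on $Y$ and $\infty$ otherwise. Lemma 2.2 then finds, in polynomial time, a tree that reproduces the labels and has $O(mD^{r-1}\log^{3d}n)$ leaves and depth $O(\log n)$.

## 3. Proof of the refinement theorem

We attach to $T$ a measure whose total mass is about $mD^{r-1}$. We then build a slab tree in which every envelope carries a definite amount of this mass, and the envelopes overlap very little.

**3.1. Macbeath regions.** For a convex body $P$ and $x\in P$, put

$$M_P(x)=\{w:\ x+w\in P\text{ and }x-w\in P\}.$$

This symmetric convex set is the Macbeath region [23] of $P$ at $x$, translated to the origin. Let $P^\delta$ be the set of $x$ with $x+\delta\mathbb B\subset P$, or equivalently $\delta\mathbb B\subset M_P(x)$. The next two lemmas are versions of standard facts [2, 3].

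**LEMMA 3.1.** *If $0\le\varepsilon<1$ and $x'\in x+\varepsilon M_P(x)$, then*

$$(1-\varepsilon)M_P(x)\subset M_P(x')\subset(1+\varepsilon)M_P(x).$$

PROOF. Write $x'=x+\varepsilon w$ with $w\in M_P(x)$. If $v\in M_P(x)$, then

$$x'\pm(1-\varepsilon)v=\varepsilon(x+w)+(1-\varepsilon)(x\pm v)\in P .$$

If $v\in M_P(x')$, then

$$x\pm\frac{v}{1+\varepsilon}=\frac{(x'\pm v)+\varepsilon(x-w)}{1+\varepsilon}\in P.\qquad\square$$

**LEMMA 3.2.** *If the convex polytope $P\subset Q$ is a union of $s$ full-dimensional simplices and $0<\delta\le1/2$, then*

$$\int_{P^\delta}\frac{dx}{|M_P(x)|}\le Cs\log^d(1/\delta).$$

PROOF. Let $\Delta$ be one of the simplices, with vertices $e_0,\dots,e_d$ and barycentric coordinates $\lambda_0,\dots,\lambda_d$. It suffices to treat the part of $\Delta\cap P^\delta$ where $\lambda_0$ is the largest coordinate.

There $x\pm\lambda_i(e_i-e_0)\in\Delta$ for $i\ge1$. Also $x\pm\delta'(e_i-e_0)\in P$, where $\delta'=\delta/(3\sqrt d)$. Hence $M_P(x)$ contains the convex hull of the points $\pm\max(\lambda_i,\delta')(e_i-e_0)$, and

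$$|M_P(x)|\ge2^d|\Delta|\prod_{i=1}^d\max(\lambda_i,\delta').$$

Now use $dx=d!\,|\Delta|\,d\lambda_1\cdots d\lambda_d$ and $\int_0^1d\lambda/\max(\lambda,\delta')=1+\log(1/\delta')$. □

**3.2. Counting simplices.** The *cell* of a node of a hyperplane tree is the intersection of $Q$ with the closed half-spaces along the path to that node. We use the following form of McMullen's upper bound theorem [24]: a polytope of dimension $k$ with $F$ facets has at most $C_kF^{\lfloor k/2\rfloor}$ vertices.

**LEMMA 3.3.** *Let $\delta=cn^{-d}$, with $c$ small enough. Without changing the partition of $X$, we can modify $T$ so that*

(i) *each $x\in X$ belongs to $P^\delta$, where $P$ is the cell of its leaf;*

(ii) *the leaf cells are unions of at most $CmD^{r-1}$ full-dimensional simplices in total.*

PROOF. Remove every split that sends all of $G_n$ the same way. A remaining split assigns signs $\epsilon_\zeta=\pm1$ to the points $\zeta\in\{0,\dots,n\}^d$. The polyhedron

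$$\{(a,b)\in\mathbb R^{d+1}:\ \epsilon_\zeta(a\cdot\zeta+b)\ge1\text{ for all }\zeta\}$$

is nonempty and contains no line, so it has a vertex. At that vertex, Cramer's rule gives $|a_i|\le(d+1)!\,n^{d-1}$. The hyperplane $na\cdot x+b=0$ makes the same split of $G_n$ and is at distance at least $2\delta$ from it.

Make this replacement at every node. Then perturb the hyperplanes slightly, so that (i) holds and no $d+1$ of them and of the facet hyperplanes of $Q$ have a common point. Every nonempty cell is now a simple $d$-dimensional polytope.

Splitting a cell $P$ by a hyperplane $H$ increases the total number of vertices of the cells by twice the number of vertices of $P\cap H$. This section is empty or is a $(d-1)$-dimensional polytope with at most $D+2d$ facets. Since $\lfloor(d-1)/2\rfloor=r-1$, it has at most $CD^{r-1}$ vertices. So the leaf cells have at most $CmD^{r-1}$ vertices in total. The barycentric subdivision of a simple polytope has $d!$ simplices per vertex, which gives (ii). □

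From now on $T$ is the modified tree. For $x\in X$, write $M(x)=M_P(x)$, where $P$ is the leaf cell of $x$. Define the measure

$$\rho(A)=\sum_{\text{leaf cells }P}\ \int_{A\cap P^{\delta/2}}\frac{dx}{|M_P(x)|}.$$

Lemmas 3.2 and 3.3 give

$$\rho(Q)\le CmD^{r-1}\log^dn. \tag{3.1}$$

**3.3. One slicing step.** Let $R=2L^2$. Call a state $(Y,K)$ *good* if

$$x+R^{-1}M(x)\subset K\qquad\text{for every }x\in Y .$$

The initial state is good. The main point is that goodness can be passed on with no loss in $R$.

**LEMMA 3.4.** *Let $(Y,K)$ be good, and suppose that $Y$ is not contained in one leaf of $T$. Then the menu contains a function for which all children are good and*

$$\sum_j\rho(K_j)\le(1+2/L)\,\rho(K).$$

PROOF. Let $h$ be the affine function at the lowest common ancestor of the leaves of $T$ that meet $Y$. It takes both signs on $Y$. Rescale it so that $\max_Kh-\min_Kh=L$. Then $|h|\le L$ on $K$.

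Let $x\in Y$ and $w\in M(x)$. The leaf cell of $x$ lies on one side of $\{h=0\}$ and contains both $x+w$ and $x-w$. Therefore

$$|\nabla h\cdot w|\le|h(x)|\le L. \tag{3.2}$$

Define an affine function $u_0$ by rounding each $h(v_i)$ to the nearest multiple of $1/((d+1)L)$. By (2.1), $|u_0-h|\le1/(2L)$ on $K$. The state is good, so both points $x\pm w/R$ lie in $K$. It follows that $|\nabla(u_0-h)\cdot w|/R\le1/(2L)$. Together with (3.2), this gives

$$\frac{|\nabla u_0\cdot w|}{R}\le\frac LR+\frac1{2L}=\frac1L. \tag{3.3}$$

Each of the functions $u=u_0+i/L$, $0\le i<L$, belongs to the menu. If $x\in Y_j$, then (3.3) shows that $x+w/R\in K_j$. So for each of these functions all children are good.

A point of $K$ lies in at most two of the $K_j$, and in two only if the value of $u$ there is within $1/L$ of an integer. For almost every point this happens for exactly two of the $L$ shifts. Hence the average of $\sum_j\rho(K_j)$ over the shifts is at most $(1+2/L)\rho(K)$, and some shift does at least as well. □

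**3.4. Completion of the proof.** Start at $(X,Q)$. Stop when $Y$ lies in one leaf of $T$, and otherwise slice as in Lemma 3.4. All the states produced are good.

We first check that the process stops before level $J$. Suppose that $K$ has width $\omega$ in the direction of $\nabla u$, and that some section $K\cap\{u=t\}$ has $(d-1)$-dimensional volume $A$. The cones joining this section to the two extreme points of $K$ in that direction show that $A\omega/d\le|K|$. Consequently

$$|K_j|\le d\,\frac{1+2/L}{L-1}\,|K|\le\frac{2d}{L}|K|\le L^{-1/2}|K| .$$

A good envelope contains a ball of radius $\delta/R$. So a good state at level $l$ satisfies $c(\delta/R)^d\le3^dL^{-l/2}$, which gives

$$l\le4d+\frac{2d^2\log n+C}{\log L}.$$

We fix $C_0$ so that the right side is less than $J$. The process therefore yields a slab tree, and its partition refines that of $T$.

It remains to count the leaves. Let $(Y,K)$ be good, and let $x\in Y$ have leaf cell $P$. By Lemma 3.1, every $x'\in x+R^{-1}M(x)$ satisfies $\frac12M(x)\subset M_P(x')\subset2M(x)$. In particular $x'\in P^{\delta/2}$. Hence

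$$\rho(K)\ge\frac{R^{-d}|M(x)|}{2^d|M(x)|}=(4L^2)^{-d}.$$

By Lemma 3.4, the sum of $\rho(K)$ over the terminal states is at most $(1+2/L)^J\rho(Q)\le C\rho(Q)$. So there are at most $CL^{2d}\rho(Q)$ terminal states, and (3.1) proves Theorem 2.3. □

## 4. Main result

Let $A\le n^C$ be the number of states in Lemma 2.2, and put $\lambda=16\sigma^2\log(2^{q+1}A)$. Find the slab tree that is optimal for

$$\mathrm{cost}(Y)=\min_{p\in V}\|y-p\|_Y^2+\lambda ,$$

and let $\hat f^*$ be the least squares fit on its leaves.

**THEOREM 4.1.** *The tree estimator $\hat f^*$ is computed in $n^C$ arithmetic operations. For every $X\subset G_n$ and every $f$,*

$$\mathbb E\|\hat f^*-f\|^2\le\inf_{m,D}\ \inf_{g\in\mathrm{TREE}(m,D)}\Big\{2\|f-g\|^2+C\sigma^2mD^{r-1}\log^{3d+1}n\Big\}.$$

The factor $D^{r-1}$ came from counting vertices of polytopes, and it is absent from (1.2). Under the following hypothesis, every efficient method must pay it.

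**HYPOTHESIS PC($r$).** Consider the $r$-uniform hypergraph on $v$ vertices whose edges are present independently with probability $1/2$. Under the alternative, all edges inside a uniformly random set of $k=\lceil v^\beta\rceil$ vertices are added. The hypothesis is that, for some rational $\beta\in(0,1/2)$, no randomized polynomial-time test between the two has total error probability tending to zero.

The planted clique conjecture ($r=2$) and its hypergraph version [21, 26] assert this for every $\beta<1/2$. In the next theorem, polynomial time refers to the usual bit model, with observations read to polynomially many digits as in [22].

**THEOREM 4.2.** *Let $d\ge3$ and $\sigma=1$, and assume* PC($r$). *For every rational $\theta\in(0,1]$ there is a sequence of problems $(n,X,m,D)$, with $X\subset G_n$, $D\asymp m^\theta$ and $\log D\asymp\log n\to\infty$, that has the following property. For every $\varepsilon>0$ and every randomized estimator running in time polynomial in $n$,*

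$$\sup_{f\in\mathrm{TREE}(m,D),\ 0\le f\le1}\mathbb E\|\hat f-f\|^2>mD^{r-1-\varepsilon}$$

*for infinitely many members of the sequence.*

For instance, consider trees with $m$ leaves and unrestricted depth in three dimensions. Up to factors $m^{o(1)}$, exhaustive search has risk $m$ on these problems, while the best polynomial-time risk is $m^2$.

**4.1. Oracle inequality.** The following lemma is of a standard kind [5, 13].

**LEMMA 4.3.** *Consider a family of partitions of $X$ that contains at most $A^k$ partitions with $k$ cells, for each $k$. Let $\hat f$ minimize $\|y-g\|^2+\lambda\#\mathcal P$ over partitions $\mathcal P$ in the family and functions $g$ that belong to $V$ on each cell, where $\lambda=16\sigma^2\log(2^{q+1}A)$. Then, for every such pair $(\mathcal P,g)$,*

$$\mathbb E\|\hat f-f\|^2\le2\|f-g\|^2+2\lambda\#\mathcal P .$$

PROOF. For a partition $\mathcal P'$ with $k$ cells, let $\chi_{\mathcal P'}$ be the norm of the projection of $z$ on the span of $f$ and the piecewise polynomials on $\mathcal P'$. This space has dimension at most $2qk$, so $\mathbb E\exp(\chi_{\mathcal P'}^2/4)\le2^{qk}$. By Jensen's inequality, the variable

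$$Z=\max_{\mathcal P'}\Big(\frac{\chi^2_{\mathcal P'}}4-\frac{\lambda\#\mathcal P'}{16\sigma^2}\Big)$$

satisfies $\mathbb EZ\le\log\sum_{k\ge1}2^{-k}=0$.

Let $\hat{\mathcal P}$ be the selected partition. By optimality,

$$\|\hat f-f\|^2+\lambda\#\hat{\mathcal P}\le\|g-f\|^2+\lambda\#\mathcal P+2\sigma\langle z,\hat f-f\rangle+2\sigma\langle z,f-g\rangle .$$

Moreover,

$$2\sigma\langle z,\hat f-f\rangle\le\tfrac12\|\hat f-f\|^2+2\sigma^2\chi^2_{\hat{\mathcal P}}\le\tfrac12\|\hat f-f\|^2+\tfrac12\lambda\#\hat{\mathcal P}+8\sigma^2Z .$$

Substitute this and take expectations. □

A slab partition with $k$ cells is determined by $k$ states. So Theorem 4.1 follows from Lemma 2.2, Theorem 2.3 and Lemma 4.3.

The bound (1.2) follows in the same way. Hyperplanes split $X$ in at most $CN^d$ ways, so at most $(CN^d)^k$ partitions with $k$ cells arise from hyperplane trees.

**4.2. The hard designs.** Let $v$ and $k$ be as in PC($r$), with $v$ large. Put

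$$\nu=\lfloor v/r\rfloor,\qquad I=\lceil k^{1/\theta-1}\rceil,\qquad D=(r+2)(k+1),\qquad m=ID,\qquad n=I\nu^2 .$$

Then $D\asymp m^\theta$ and $\log D\asymp\log n$. Write $[\nu]=\{1,\dots,\nu\}$. The design consists of the points

$$x(t)=n^{-1}\,(t_1,t_1^2,\dots,t_{r-1},t_{r-1}^2,\ t_r),\qquad t\in[\nu]^{r-1}\times[I\nu],$$

with a zero coordinate appended when $d=2r$. Consecutive ranges of $t_r$ divide the design into $I$ *blocks*, each of which we identify with $[\nu]^r$.

**LEMMA 4.4.** *Suppose that on each block $f=\mu1_{S_1\times\dots\times S_r}$, where the sets $S_i\subset[\nu]$ have at most $k$ elements and may depend on the block. Then $f$ agrees on $X$ with a member of $\mathrm{TREE}(m,D)$ taking only the values $0$ and $\mu$.*

PROOF. Separate the blocks by a balanced tree of splits on $t_r$. Its depth is $\lceil\log_2I\rceil\le k+1$.

Within a block, and for $i<r$, the complement of $S_i$ consists of at most $k+1$ integer intervals. Membership of $t_i$ in the interval $[a,b]$ is the condition

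$$(t_i-a+\tfrac12)(t_i-b-\tfrac12)<0,$$

whose left side is an affine function of $x(t)$. Cut these intervals off one at a time, as leaves with value $0$. What remains is $S_1\times\dots\times S_{r-1}\times[\nu]$, and at most $2k$ splits on $t_r$ finish the block. Each block thus uses fewer than $(r+1)(k+1)$ splits. □

**4.3. Proof of Theorem 4.2.** Suppose that a polynomial-time estimator has maximum risk at most $mD^{r-1-\varepsilon}$ for all large $v$. We use it to build a test.

*From edges to Gaussian data.* Take $r$ disjoint groups of $\nu$ vertices, and keep the indicators of the edges that have one vertex in each group. Under the null these are independent fair bits indexed by $[\nu]^r$. Under the alternative they equal $1$ on a product $S=S_1\times\dots\times S_r$ and are independent fair bits elsewhere. Here $\#S_i\le k$, and with probability tending to one $\#S_i\ge k/(2r)$ for every $i$.

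We convert the bits by the device of [22, 8]. Let $\mu_0=1/\log v$, and let $\phi$ be the standard normal density. Let $\phi_1$ be the density of $N(\mu_0,1)$ conditioned to be at most $1/(2\mu_0)$. Then $\phi_1\le(e^{1/2}+o(1))\phi\le2\phi$, so $\phi_0=2\phi-\phi_1$ is also a density. Replace each bit $b$ by a draw from $\phi_b$, and call the resulting array $\xi$.

A fair bit becomes exactly $N(0,1)$. A planted bit becomes $N(\mu_0,1)$ up to a total variation error of $\exp(-c\log^2v)$. These errors sum to $o(1)$. So do the errors from sampling to a sufficiently large polynomial number of digits. We may therefore ignore both.

With an independent standard normal array $\xi'$, set

$$y_*=(\xi+\xi')/\sqrt2,\qquad y_*'=(\xi-\xi')/\sqrt2 .$$

Given $S$, these are independent arrays with unit Gaussian noise and a common mean $f_*$. Under the null $f_*=0$, and under the alternative $f_*=2^{-1/2}\mu_01_S$.

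*The test.* Place $y_*$ in a uniformly random block. Fill the other blocks with independent simulations of $y_*$ under the alternative. Run the estimator, and let $\hat f_*$ be its restriction to the chosen block. Reject the null if

$$\langle\hat f_*,y_*'\rangle>\|\hat f_*\|\log v .$$

Under the null, $y_*'$ is white noise independent of $\hat f_*$, so the probability of rejection tends to zero.

Under the alternative, the blocks are independent and identically distributed. The position of the chosen block is therefore independent of the whole signal and of the estimator's input. By Lemma 4.4,

$$\mathbb E\|\hat f_*-f_*\|^2\le mD^{r-1-\varepsilon}/I=D^{r-\varepsilon}.$$

On the other hand, $\|f_*\|^2\ge cD^r/\log^2v$ with probability tending to one. By Markov's inequality, $\|\hat f_*-f_*\|\le\|f_*\|/4$ with probability tending to one. On these events,

$$\langle\hat f_*,f_*\rangle\ge\tfrac35\|\hat f_*\|\,\|f_*\|\qquad\text{and}\qquad\|f_*\|/\log v\to\infty .$$

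Given $\hat f_*$ and $f_*$, the variable $\langle\hat f_*,y_*'-f_*\rangle$ is $N(0,\|\hat f_*\|^2)$. So the test rejects with probability tending to one. It runs in time polynomial in $v$, which contradicts PC($r$). □

## 5. Fast estimation in the plane

For $d=2$, Theorem 4.1 involves no factor of depth, but its running time is a large power of $n$. We now reduce the time to that of wedgelet analysis, up to logarithms. The wedgelet dictionary at resolution $\delta$ has of order $\delta^{-2}\log n$ elements [14].

In this section $X$ is any set of $N$ points in $[0,1]^2$, and $|f|\le B$ for a known $B$. Fix $0<\delta\le1/2$ and put $\Lambda=\log(N+1/\delta+B/\sigma)$.

**THEOREM 5.1.** *There is a randomized estimator, computed in $O((N+\delta^{-2})\Lambda^7)$ arithmetic operations, with the following property. Let $P_1,P_2,\dots$ be convex polygons in $Q$ with disjoint interiors and $m\ge1$ sides in total, and let $p_i\in V$. Then*

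$$\mathbb E\|\hat f-f\|^2\le2\sum_i\|f-p_i\|^2_{X\cap P_i}+C\sigma^2m\Lambda^6+4B^2\,\#\Big(X\setminus\bigcup_iP_i^\delta\Big).$$

The polygons may be arbitrarily thin and need not come from a tree. When they cover the square, the last term counts the points within $\delta$ of an edge. It corresponds to the term $\delta$ in the wedgelet approximation bounds. For an image at pixel resolution, the running time is nearly linear in the number of pixels.

Sections 5.1 and 5.2 show that a fast transform for a family of windows is all one needs to compete with the partitions they generate. Sections 5.3 and 5.4 supply the windows.

**5.1. Fast packing.** Let $\mathcal W$ be a finite list of nonempty subsets of $X$, called *windows*. *Analysis* maps an array on $X$ to its sums over all windows. *Synthesis* maps weights $a=(a_W)$ to their *load* $\sum_Wa_W1_W$. A *packing* is a system of nonnegative weights whose load is at most $1$. Put $\Lambda_0=\log(2+N+\#\mathcal W+B/\sigma)$.

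The next lemma is a simple variant of the method of Luby and Nisan [20].

**LEMMA 5.2.** *Given scores $c_W\ge0$, let $\mathrm{OPT}$ be the maximum of $\sum a_Wc_W$ over packings. With $O(\Lambda_0^2)$ analyses and syntheses, one can find a packing supported on $\{c_W>0\}$ whose value is at least $\mathrm{OPT}/\kappa$, where $\kappa=8e(\lceil\log_24N\rceil+1)$.*

PROOF. Discard the windows with zero score. If any remain, rescale so that $\max c_W=1$; then $\mathrm{OPT}\ge1$. Let $\nu=\lceil\log_24N\rceil$. Start from $a_W=1/(2\#\mathcal W)$, and write $\ell$ for the current load.

Call $W$ *cheap* if $\sum_{x\in W}\ell(x)^\nu<c_W$. In each pass, multiply the weights of all cheap windows by $1+1/\nu$. Loads only increase, so a window that is cheap now was cheap in every earlier pass. A window of weight at least $1$ is not cheap. Hence no window is cheap after $O(\Lambda_0^2)$ passes. The load at a point grows only while it is below $1$, so it never exceeds $2$, and $a/2$ is a packing.

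Let $\Phi=\sum_x\ell(x)^{\nu+1}$. Initially $\Phi\le N2^{-\nu-1}$. Since $(1+1/\nu)^\nu\le e$, one pass increases $\Phi$ by at most

$$e(\nu+1)\sum_W\Delta a_W\sum_{x\in W}\ell(x)^\nu\le e(\nu+1)\sum_Wc_W\,\Delta a_W .$$

At the end no window is cheap, and therefore

$$\mathrm{OPT}\le\sum_x\ell(x)^\nu\le2\Phi+N2^{-\nu}\le2e(\nu+1)\sum_Wa_Wc_W+\tfrac12 .$$

As $\frac12\le\mathrm{OPT}/2$, the packing $a/2$ has the required value. □

**5.2. The estimator.** Let $t_0=\lceil5\kappa\Lambda_0\rceil$ and $s^2=C_1\sigma^2t_0\Lambda_0$, with $C_1$ a large constant. Draw independent standard normal arrays $\xi_1,\dots,\xi_{t_0}$, with average $\bar\xi$, and set $y_t=y+\sigma\sqrt{t_0}\,(\xi_t-\bar\xi)$. A covariance calculation shows that the $y_t$ are independent observations of $f$ with noise variance $\sigma^2t_0$.

ALGORITHM. Start with $g=0$. For $t=1,\dots,t_0$:

- On each window, let $\hat p_W\in V$ be a least squares fit to $y_t$, and compute the score
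$$c_W=\big[\,\|y_t-g\|_W^2-\|y_t-\hat p_W\|_W^2-2s\|\hat p_W-g\|_W\,\big]_+ .$$
- Find a packing $a$ for these scores by Lemma 5.2.
- Replace $g$ by $g+\sum_Wa_W1_W(\hat p_W-g)$, truncated to $[-B,B]$.

The output $\hat f$ is the final $g$.

The first and third steps need only a bounded number of analyses and syntheses, applied to products of $y_t$, $g$ and monomials. So the algorithm uses $O(\Lambda_0^4)$ transforms and $O((N+\#\mathcal W)\Lambda_0^4)$ other operations.

**PROPOSITION 5.3.** *Let $a^*$ be any packing, and let $p_W\in V$ be arbitrary. Let $U$ be the number of design points at which the load of $a^*$ is less than $4/5$. Then*

$$\mathbb E\|\hat f-f\|^2\le2\sum_Wa_W^*\|f-p_W\|_W^2+C\sigma^2\Lambda_0^3\Big(1+\sum_Wa_W^*\Big)+4B^2U .$$

PROOF. Consider the event that, in every round and on every window $W$, the projection of $(y_t-f)|_W$ on the span of $V|_W$ and $g|_W$ has norm at most $s$. The current $g$ is independent of $y_t$. So for large $C_1$ this event fails with probability at most

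$$t_0\,\#\mathcal W\,2^{(q+1)/2}e^{-C_1\Lambda_0/4}\le e^{-3\Lambda_0}\le\sigma^2/(NB^2).$$

Failure contributes at most $4\sigma^2$ to the risk. Assume from now on that the event holds.

Let $G_W=\|f-g\|_W^2-\|f-\hat p_W\|_W^2$. The bracket defining $c_W$ lies between $G_W-4s\|\hat p_W-g\|_W$ and $G_W$. Also $\|f-\hat p_W\|_W^2\le\|f-p_W\|_W^2+s^2$. Using the triangle inequality and $4sb\le b^2/5+20s^2$, we obtain

$$c_W\ge\tfrac45\|f-g\|_W^2-\tfrac65\|f-p_W\|_W^2-42s^2 .$$

Sum this against $a^*$, and recall that $|f-g|\le2B$. The result is $\mathrm{OPT}\ge\frac{16}{25}(\|f-g\|^2-E^*)$, where

$$E^*=2\sum_Wa^*_W\|f-p_W\|_W^2+66s^2\sum_Wa^*_W+4B^2U .$$

At each point, the updated value before truncation is a convex combination of $g$ and the $\hat p_W$. Truncation cannot increase the error. Hence the update reduces $\|f-g\|^2$ by at least

$$\sum_Wa_WG_W\ge\sum_Wa_Wc_W\ge\mathrm{OPT}/\kappa .$$

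So the new value of $\|f-g\|^2-E^*$ is at most $1-16/(25\kappa)$ times the old one. After $t_0$ rounds it is at most $e^{-3\Lambda_0}NB^2\le\sigma^2$. □

**5.3. The windows.** We use the digital line segments of Götz and Druckmüller [16] and Brady [6], at all dyadic thicknesses.

Let $\eta=10^{-5}\delta$ and $\Gamma=C_2\log(1/\eta)$, with $C_2$ a large constant. Let $w_0$ be the largest power of $2$ not exceeding $\eta/(2\Gamma)$. Take a power of two $w\ge w_0$, an integer $k\ge0$ with $2^kw\le1$, and integers $i,j,b$ with $|b|\le2^k$. Define *tiles* by

$$S_0(i,j,b)=[iw,(i+1)w)\times[jw,(j+1)w),$$

$$S_k(i,j,b)=S_{k-1}\big(2i,\,j,\,\lfloor b/2\rfloor\big)\ \cup\ S_{k-1}\big(2i+1,\,j+\lceil b/2\rceil,\,\lfloor b/2\rfloor\big). \tag{5.1}$$

We also include their reflections in the diagonal. For fixed $(w,k,b)$, the tiles partition the plane and have area $2^kw^2$. If $x\in S_k(i,j,b)$, then $\tau=x_1/w-2^ki$ lies in $[0,2^k)$ and

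$$|x_2/w-j-b2^{-k}\tau|\le2+k/2. \tag{5.2}$$

This is clear for $k=0$. In each half of (5.1), the reference line of the parent differs from that of the child by at most $1/2$, which gives the induction step.

The windows are the nonempty intersections of tiles with $X$. For fixed $(w,k)$, the tiles meeting $[0,1]^2$ involve $O(2^k)$ values of $b$, $O(2^{-k}/w)$ values of $i$ and $O(1/w)$ values of $j$. So there are $O(w_0^{-2}\log(1/w_0))=O(\delta^{-2}\Lambda^3)$ such tiles in all.

To perform analysis, sum over the dyadic squares from fine to coarse and then apply (5.1), with one addition per tile. Synthesis is the transposed computation. Both take $O(N+\delta^{-2}\Lambda^3)$ operations, which gives the running time in Theorem 5.1.

**LEMMA 5.4.** *Let $\mathcal E$ be a centered ellipse with $\eta\mathbb B\subset\mathcal E\subset\mathbb B$. In one of the tilings above, every tile satisfies $S-S\subset\mathcal E$ and $|S|\ge|\mathcal E|/(8\pi\Gamma)$.*

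PROOF. After reflecting if necessary, the horizontal extent of $\mathcal E$ is at least its vertical extent. Then

$$\mathcal E=\{(x_1/A_1)^2+((x_2-\vartheta x_1)/A_2)^2\le1\},\qquad|\vartheta|\le1,\quad\eta\le A_2\le A_1\le1 .$$

Choose $w\in(A_2/(2\Gamma),A_2/\Gamma]$ and $k$ with $2^kw\in(A_1/4,A_1/2]$. Let $b$ be an integer nearest to $2^k\vartheta$. Since $0\le k\le\log_2(2\Gamma/\eta)$, we have $k+5\le\Gamma/2$ for large $C_2$.

By (5.2), every $x\in S-S$ satisfies $|x_1|\le A_1/2$ and $|x_2-\vartheta x_1|\le(k+5)w\le A_2/2$. So $x\in\mathcal E$. Finally, $|S|\ge A_1A_2/(8\Gamma)$ and $|\mathcal E|=\pi A_1A_2$. □

**5.4. Proof of Theorem 5.1.** Fix one polygon $P=P_i$ and write $M=M_P$. Put $\varepsilon=1/100$ and $\varepsilon'=\varepsilon+\varepsilon^2$.

By John's theorem, a symmetric planar convex body contains a centered ellipse whose dilate by $\sqrt2$ contains the body. For $x'\in P^{\delta/2}$, apply this to $\varepsilon^2M(x')$ and then use Lemma 5.4. We obtain a tiling with

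$$S-S\subset\varepsilon^2M(x'),\qquad|S|\ge c|M(x')|/\Lambda .$$

Take the first such tiling in a fixed list, and *select* those of its tiles that meet $x'+\varepsilon M(x')$. They cover this set and lie in $x'+\varepsilon'M(x')$. So they lie in the interior of $P$, and there are at most $C\Lambda$ of them. Give each tile $S$ the weight

$$\int_{P^{\delta/2}}1\{S\text{ is selected by }x'\}\,\frac{dx'}{\varepsilon^2|M(x')|}.$$

*Upper bound on the load.* Suppose that $x$ lies in a tile selected by $x'$. Lemma 3.1 gives $(1-\varepsilon')M(x')\subset M(x)\subset(1+\varepsilon')M(x')$. Hence $x'\in x+\frac{\varepsilon'}{1-\varepsilon'}M(x)$, and the load at $x$ is at most

$$\Big(\frac{\varepsilon'(1+\varepsilon')}{\varepsilon(1-\varepsilon')}\Big)^2<1.1 .$$

*Lower bound on the load.* Suppose that $x\in P^\delta$ and $x'\in x+\frac{\varepsilon}{1+\varepsilon}M(x)$. Lemma 3.1 gives $(1+\varepsilon)^{-1}M(x)\subset M(x')\subset(1+\varepsilon)M(x)$. Hence $x'\in P^{\delta/2}$ and $x\in x'+\varepsilon M(x')$. The load at $x$ is therefore at least $(1+\varepsilon)^{-4}>0.96$.

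Do this for every polygon and divide the weights by $1.1$. The interiors are disjoint, so we obtain a packing $a^*$, and its load is at least $4/5$ on $\bigcup P_i^\delta$. By Lemma 3.2, $\sum_Wa^*_W\le Cm\Lambda^3$. Take $p_W=p_i$ for the tiles inside $P_i$. Since $\Lambda_0\le C\Lambda$, Proposition 5.3 gives the theorem. □

**5.5. Several horizons.** Let $0\le H_1\le\dots\le H_k\le1$ be functions on $[0,1]$ with uniformly bounded Lipschitz and $C^\alpha$ Hölder constants, where $1\le\alpha\le2$. Let $f$ be constant on each of the $k+1$ layers that they determine. The horizons may touch or run arbitrarily close together.

**COROLLARY 5.5.** *Let $X$ consist of $N\ge3$ independent uniform points, and take $\delta=N^{-2/3}$. The estimator runs in time $O(N^{4/3}\log^7N)$ and satisfies*

$$N^{-1}\,\mathbb E\|\hat f-f\|^2\le C\,k\,N^{-\alpha/(\alpha+1)}\log^6N,$$

*with constants depending also on $\sigma$, $B$ and the smoothness bounds.*

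PROOF. Interpolate the horizons linearly on a common dyadic mesh of size $1/\mu$, where $\mu\asymp N^{1/(\alpha+1)}$. The interpolants remain ordered, and the layers change on a set of area $O(k\mu^{-\alpha})$.

Subdivide every dyadic square of side greater than $1/\mu$ that meets an interpolant. By the Lipschitz condition, this creates $O(k2^j)$ squares of side $2^{-j}$. Cut the smallest squares along the interpolants. We obtain convex polygons with $O(k\mu)$ sides in total and total perimeter $O(k\log N)$.

Apply Theorem 5.1 and average over $X$. After division by $N$, its three terms are $O(k\mu^{-\alpha})$, $O(k\mu N^{-1}\log^6N)$ and $O(k\delta\log N)$. □

With $N=n^2$, this is the familiar rate $n^{-2\alpha/(\alpha+1)}$ for a single horizon [14, 19], up to logarithms. The running time matches, up to logarithms, the size of the wedgelet dictionary with $\delta=n^{-4/3}$.

Wedgelet partitions lose this rate already for $k=2$. Let $f$ be the indicator of the strip $\{1/3\le x_2\le1/3+1/n\}$. In a dyadic square of side $a\ge C/n$ that meets the line $x_2=1/3$, the strip stays at distance at least $a/4$ from the top and bottom. After one straight cut, a cell containing at least half of that piece of the strip has area at least $ca^2$. A constant fit on this cell leaves squared $L^2$ error at least $ca/n$. So every wedgelet partition has either at least $cn$ cells or squared $L^2$ error at least $c/n$.

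## 6. Discussion

**6.1. Remarks.**

6.1.1. *Curved splits.* The map sending $x$ to its nonconstant monomials of degree at most $k$ takes $G_n$ into a grid of mesh $n^{-k}$ in a higher fixed dimension. Theorems 2.3 and 4.1 allow arbitrary designs, so they apply to trees whose splits are algebraic surfaces of degree $k$. For trees of logarithmic depth, the loss is still only a power of $\log n$.

6.1.2. *Limitations.* We refine the best tree rather than find it. The degree of the polynomial in Lemma 2.2 is large, and we have not tried to reduce the powers of the logarithms.

Theorem 4.2 is conditional, and its designs lie on curved surfaces. We do not know whether the gap persists on the full voxel grid.

The fast planar estimator is a blend of local fits. We do not know whether a single tree with the same guarantee can be found in nearly linear time.

**6.2. Relations to other work.**

6.2.1. *Optimal trees.* The plan of restricting the family of partitions, optimizing by dynamic programming and applying an oracle inequality is Donoho's [13, 14]. Chatterjee and Goswami [11] extended it to all axis-parallel trees, and Agarwal and Suri [1] used dynamic programming for planar geometric partitions. To our knowledge, Theorem 2.3 is the first result showing that a polynomially searchable family of trees competes with arbitrary hyperplane trees in dimension three or more.

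6.2.2. *Estimators that are not trees.* Bshouty, Goldman, Mathias, Suri and Tamaki [9] learn Boolean combinations of half-spaces in fixed dimension by using the cells of a hyperplane arrangement.

The sleeping experts estimator of Chatterjee and Goswami [12] competes with partitions drawn from any finite family of sets. Applied to simplices, and combined with a count like Lemma 3.3, it would give a risk bound similar to (1.3) for bounded signals, though it would not give a tree. Its cost is the sum of the sizes of the sets, which is at least of order $n^3$ for our planar windows on an $n\times n$ image. Proposition 5.3 replaces this by polylogarithmically many fast transforms.

Improving a fit by overwriting one region at a time is an idea from histogram construction [25]. Our algorithm overwrites many regions at once.

6.2.3. *Convex geometry.* Macbeath regions have long been used to cover convex bodies economically [3], and more recently to build search structures for a known convex body [2]. Here they appear only in the analysis, where they measure cells that the algorithm never sees. The averaging over shifts in Lemma 3.4 is in the manner of Hochbaum and Maass [18].

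6.2.4. *Computational lower bounds.* The passage from planted cliques to Gaussian arrays is due to Ma and Wu [22] and was developed in [8, 26]. What Theorem 4.2 adds is the link to geometry. A hyperplane tree can select a product of $\lceil d/2\rceil$ arbitrary sets using a number of leaves proportional to the sum of their sizes, and the resulting exponent is exactly the one in the upper bound theorem.
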